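# Improving InfoBoost: Optimal Testing Error with a Single Vote

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aslam bounded the training error of InfoBoost by a product of normalizers. We prove a corresponding bound on testing error, for independent and identically distributed examples and weak hypotheses from a class of pseudo-dimension $d$. A bagged variant of InfoBoost outputs a single vote of $T$ weak hypotheses, with coefficients bounded by a constant. Its expected testing error is at most twice the expected product of its normalizers, plus an overfitting term. If every normalizer is at most $1-\beta$, that term is $O(d\ln(2/\beta)/(\beta m))$ on $m$ examples, regardless of $T$. For small $\beta$ and $d$ above an absolute constant, no learning algorithm improves on this order in the worst case. We also show that, given a weak learner with known edge $\gamma$, an unweighted majority of weak hypotheses attains the optimal sample complexity $O((d/\gamma^2+\ln(1/\delta))/\epsilon)$. The price is $O(T^2\ln^3 m)$ calls to the weak learner for each vote constructed.

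## 1 Introduction

A boosting algorithm calls a weak learner on reweighted versions of a training set and combines the resulting hypotheses in a vote. AdaBoost [9, 20] gives each hypothesis one coefficient. Aslam's *InfoBoost* [2] gives it two, one for each sign of its prediction. Aslam's main theorem bounds the training error of this vote by a product with one factor per round. When the weak hypotheses err asymmetrically, these factors can guarantee much faster progress than those of AdaBoost [10]. For testing error, the evidence in [2] is experimental.

In this paper, we show that a product bound holds for the *testing* error of a vote of the same form, up to a factor of two and an additive term. Our algorithm draws each term of the vote from a damped run of InfoBoost on a random half of the data. With coefficients bounded by a constant $A$ and normalizers averaging $1-\beta$, the additive term is $O(\Delta(\beta)/m)$, where

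$$\Delta(\beta)=\frac d\beta\,\ln\Big(2+\frac{A^2}{\beta}\Big).$$

Like Aslam's theorem, this bound needs no weak learning assumption. Its factors are Aslam's whenever his coefficients are at most $A$ in magnitude, and are slightly larger otherwise. The algorithm calls the weak learner more often than InfoBoost does.

For a weak learner which guarantees Aslam's criterion, we then determine the worst-case sample complexity up to constant factors, provided $d$ is large enough and $\beta$ and the target error and failure probabilities are small enough. The logarithm in $\Delta$ turns out to be necessary.

For a weak learner which guarantees an edge $\gamma$, the logarithm disappears, and we obtain the optimal sample complexity of Larsen and Ritzert [17]. Their algorithm, like the later one of Larsen [16], outputs a majority of majorities. The known bounds for a single vote carry a factor logarithmic in the sample size [5, 13], and to our knowledge it has been open whether a single vote can be optimal. We show that an unweighted one can.

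## 2 Motivation

Let $D$ be a distribution over examples $(x_i,y_i)$ with $y_i\in\{-1,+1\}$, and let $h$ have range $[-1,+1]$. InfoBoost adds to its vote the *term*

$$\phi(x)=\alpha(h(x))\,h(x),$$

where $\alpha(z)=\alpha[-1]$ for $z<0$ and $\alpha(z)=\alpha[+1]$ for $z\ge0$. The *normalizer* of this term is $Z=\sum_iD(i)e^{-y_i\phi(x_i)}$.

Let $p[-1]$ and $p[+1]$ be the probabilities under $D$ of $h<0$ and $h\ge0$. Let $r[-1]$ and $r[+1]$ be the conditional means of $yh(x)$ on these events, taken to be zero on an event of probability zero. Aslam [2, Theorem 2] shows that the coefficients $\alpha[b]=\operatorname{artanh}r[b]$ give training error at most $\prod_tZ_t^*$, where the factor for a round is

$$Z^*=p[-1]\sqrt{1-r[-1]^2}+p[+1]\sqrt{1-r[+1]^2}.\tag{1}$$

The *edge* of $h$, on which the analysis of AdaBoost rests, is the unconditional mean of $yh(x)$.

Consider, for example, labels given by a disjunction of $k$ binary hypotheses. Under any $D$, one of them fires on a $1/k$ fraction of the positive weight and on no negative example, so $Z^*\le\sqrt{1-1/k}$. Its edge may nevertheless be only $1/k$. Even the optimal edge-based bound then promises a testing error of only $O(dk^2/m)$. We would like a bound which depends, as the training error does, on $1-Z^*$.

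The idea behind our algorithm is easiest to see for edges. Fix a list of examples and keep a random half $B$. Suppose that boosting on $B$ gives a convex combination $F_B$ with $y_iF_B(x_i)\ge\gamma$ for all $i\in B$. Let $J$ be the set of examples whose margin, averaged over the bags which *omit* them, is at most $\gamma/2$.

The set $J$ does not depend on $B$. Summed over $J$, the correlation between the margins of $F_B$ and the random signs which indicate membership in $B$ is at least $\gamma|J|/4$. A class of dimension $d$ permits a correlation of only $O(\sqrt{d|J|})$. Hence $|J|=O(d/\gamma^2)$, however long the list is.

To replace $\gamma^2$ by $1-Z^*$, we must control second moments as well as margins. We do so by making the average of $e^{-y_i\phi(x_i)}$ over the rounds small on *every* example in the bag.

## 3 Bagged InfoBoost

Our algorithm is shown in Figure 1. The weak learner returns hypotheses from a fixed class $\mathcal H$ of functions into $[-1,+1]$, with pseudo-dimension at most $d\ge1$. For binary hypotheses this is the VC dimension. The weak learner and the rule for choosing coefficients may be randomized, but they see only the current weighted bag and keep no memory between calls. We assume the usual measurability conditions.

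Examples are drawn independently from a distribution $\mathcal D$. The testing error of $H=\operatorname{sign}(f)$ is $\mathrm{error}_{\mathcal D}(H)=\Pr_{\mathcal D}[yf(x)\le0]$. The letters $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

> **Given:** examples $(x_1,y_1),\dots,(x_m,y_m)$, a length $T$, and a bound $A>0$.
>
> Set $\ell=1+\ln(m+1)$, $\ \eta=e^{-3A}/(64\ell)$, and $R=\lceil2048\,e^{4A}T\ell^3\rceil$.
>
> For $t=1,\dots,T$, independently:
>
> 1. Form a bag $B$ by keeping each example independently with probability $1/2$, and list it in random order. Let $D$ be uniform on $B$. Draw $\tau$ uniformly from $\{1,\dots,R\}$.
> 2. Repeat $\tau$ times:
>    - Call the weak learner on $B$ with weights $D$, obtaining $h$.
>    - Choose $\alpha[-1],\alpha[+1]\in[-A,A]$ so that $\phi=\alpha(h)h$ has normalizer $Z\le1$.
>    - Replace $D(i)$ by $D(i)\,\dfrac{1-\eta+\eta e^{-y_i\phi(x_i)}}{1-\eta+\eta Z}$.
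> 3. Let $h_t$, $\alpha_t$ and $Z_t$ be those of the last repetition.
>
> **Output** $H(x)=\operatorname{sign}\big(\sum_{t=1}^T\alpha_t(h_t(x))\,h_t(x)\big)$.

*Figure 1: Bagged InfoBoost*

Zero coefficients give $Z=1$, so Step 2 is always possible. Every normalizer is at least $e^{-A}$. If a bag is empty, we use the term $0$ and set $Z_t=e^{-A}$ by convention.

Bagging is due to Breiman [3], and Larsen [16] proved it optimal for PAC learning. The damped update is the multiplicative rule analyzed in [4]. Forming a short vote by sampling its terms is a device from margin theory [19].

### 3.1 Analysis

We bound the leave-one-out error, as in [12]. Our comparison of in-bag and out-of-bag averages over an exceptional set is close in spirit to the stability analysis of Soloff, Barber and Willett [21].

Fix a list $S$ of $N\le m+1$ examples, and keep the parameters of Figure 1. One execution of Steps 1–3 on $S$ produces a random bag $B$, a term $\phi$ and a normalizer $Z$. Put

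$$\beta_B=1-\mathbb E[Z\mid B],\qquad \beta=\beta(S)=\mathbb E\,\beta_B,\qquad \bar Z=1-\beta .$$

Let $e_i$ be the probability that the algorithm errs on the $i$th example when trained on the other $N-1$. We will show that

$$\sum_ie_i\le 2N\bar Z^T+Ce^{6A}\Delta(\beta).$$

If $\beta T<1/2$, then $2\bar Z^T>1$ and there is nothing to prove. So assume $\beta T\ge1/2$, and let $\kappa_0=e^{-A}/(16\ell)$.

**Inside the bag.** Imagine Step 2 continued for all $R$ repetitions, with terms $\phi^{(k)}$ and normalizers $Z^{(k)}$. Write $u_i^{(k)}=e^{-y_i\phi^{(k)}(x_i)}-1$. The final weight of any $i\in B$ is at most one, so

$$\prod_{k=1}^R\big(1+\eta u_i^{(k)}\big)\le|B|\prod_{k=1}^R\big(1-\eta(1-Z^{(k)})\big).$$

Take logarithms, use $z-z^2\le\ln(1+z)\le z$ for $z\ge-1/2$, and divide by $\eta R$. Our parameters give $\ln|B|/(\eta R)\le\kappa_0/(2T)\le\kappa_0\beta$. The selected term is uniform among the $R$ terms. Hence, with $u_i=e^{-y_i\phi(x_i)}-1$,

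$$\mathbb E[u_i-\eta u_i^2\mid B]\le-\beta_B+\kappa_0\beta\qquad(i\in B).\tag{2}$$

Now fix $\kappa\in[\kappa_0,1/2]$ and define

$$s=1-\kappa,\qquad\lambda=\kappa e^{-2A}/8,\qquad\psi_i=e^{-sy_i\phi(x_i)}-1=(1+u_i)^s-1 .$$

Since $0<1+u_i\le e^A$, Taylor's theorem gives $\psi_i\le s\big(u_i-\frac\kappa2e^{-2A}u_i^2\big)$. We also have $\eta\le\kappa e^{-2A}/4$, $s\ge1/2$ and $|\psi_i|\le|u_i|$. Therefore $\psi_i+\lambda\psi_i^2\le s(u_i-\eta u_i^2)$, and Equation 2 yields

$$\mathbb E[\psi_i+\lambda\psi_i^2\mid B]\le-s\beta_B+\kappa\beta\qquad(i\in B).\tag{3}$$

**Outside the bag.** Define the exceptional set

$$J_\kappa=\big\{i:\ \mathbb E[\psi_i\mid i\notin B]>-(1-4\kappa)\beta\big\}.$$

When the $i$th example is left out, the $T$ terms of the vote are independent, and each has the law of $\phi$ given $i\notin B$. The indicator of $y_if(x_i)\le0$ is at most $e^{-sy_if(x_i)}$. Consequently

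$$e_i\le(\bar Z+4\kappa\beta)^T\qquad(i\notin J_\kappa).\tag{4}$$

It remains to bound $n=|J_\kappa|$, and we may suppose $n\ge1$. Let $\sigma_i=+1$ if $i\notin B$ and $\sigma_i=-1$ otherwise. The set $J_\kappa$ is determined by $S$, so the signs on it are independent and uniform.

Put $g_i=\psi_i+\frac\lambda2\psi_i^2$. The quantity $\sigma_ig_i-\frac\lambda2\psi_i^2$ equals $\psi_i$ outside the bag and $-(\psi_i+\lambda\psi_i^2)$ inside it. By Equation 3 and the definition of $J_\kappa$,

$$\mathbb E\sum_{i\in J_\kappa}\Big(\sigma_ig_i-\frac\lambda2\psi_i^2\Big)\ge-\frac n2(1-4\kappa)\beta+\mathbb E\big[|J_\kappa\cap B|\,(s\beta_B-\kappa\beta)\big].$$

The count $|J_\kappa\cap B|$ has mean $n/2$ and variance $n/4$, and $\mathbb E\beta_B^2\le\beta$. By Cauchy–Schwarz,

$$\mathbb E\big[|J_\kappa\cap B|\,\beta_B\big]\ge\tfrac12n\beta-\tfrac12\sqrt{n\beta}.$$

The preceding lower bound is therefore at least $\kappa\beta n-\frac12\sqrt{n\beta}\ge\frac12\kappa\beta n-\frac1{8\kappa}$. Finally, $\lambda|\psi_i|\le1$ implies $|g_i|\le2|\psi_i|$. Setting $\mu=\lambda/8$, we obtain

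$$\frac{\kappa\beta n}2\le\frac1{8\kappa}+\mathbb E\sum_{i\in J_\kappa}\big(\sigma_ig_i-\mu g_i^2\big).\tag{5}$$

**Correlation with random signs.** Let $\mathcal G\subseteq\mathbb R^n$ be the set of vectors $(g_i)_{i\in J_\kappa}$ arising from all $h\in\mathcal H$ and $\alpha\in[-A,A]^2$. We bound the expectation in Equation 5 by taking a supremum over $\mathcal G$. This is an offset Rademacher complexity in the sense of Liang, Rakhlin and Sridharan [18], and we estimate it by chaining. Write $\|g\|^2=\frac1n\sum_ig_i^2$.

Haussler [11] proved that a class of $[0,1]$-valued functions of pseudo-dimension at most $d$ has $\rho$-packing number at most $e(d+1)(2e/\rho)^d$ in $L_1$ of any probability measure, for $0<\rho\le1$. For $0<\theta\le1$, it follows that $\mathcal H$ has a $\theta/2$-net in $\|\cdot\|$ of size at most $e(d+1)(32e/\theta^2)^d$.

The square $[-A,A]^2$ has an $A\theta/2$-net in the maximum norm of size $\lceil2/\theta\rceil^2$. The map $z\mapsto\alpha(z)z$ is $A$-Lipschitz, and $g_i$ is a $2e^A$-Lipschitz function of $\phi(x_i)\in[-A,A]$. With $M=2Ae^A$, we conclude that $\mathcal G$ has an $M\theta$-net of size at most $(2/\theta)^{Cd}$.

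Choose $\theta=\min\{1,\sqrt{d/n}/(\mu M)\}$. For $j\ge0$, let $g^{(j)}$ be the point nearest to $g$ in the net of radius $M\theta2^{-j}$. Since $(g_i^{(0)})^2\le2g_i^2+2(g_i-g_i^{(0)})^2$,

$$\sum_i(\sigma_ig_i-\mu g_i^2)\le\sum_i\Big(\sigma_ig_i^{(0)}-\frac\mu2(g_i^{(0)})^2\Big)+\mu nM^2\theta^2+\sum_{j\ge1}\sum_i\sigma_i\big(g_i^{(j)}-g_i^{(j-1)}\big).$$

We bound the expected supremum of each of the three parts.

1. For real $v$, we have $\mathbb E\exp(\mu\sigma_iv-\mu^2v^2/2)\le1$. Bounding a maximum of exponentials by their sum shows that the first part contributes at most $(Cd/\mu)\ln(2/\theta)$.
2. The second part is at most $d/\mu$.
3. For a finite set $V$ of vectors of norm at most $\rho$, the same exponential bound gives $\mathbb E\max_{v\in V}\sum_i\sigma_iv_i\le\rho\sqrt{2n\ln|V|}$. The differences at level $j$ have norm at most $3M\theta2^{-j}$, and there are at most $(2^{j+1}/\theta)^{Cd}$ of them. Summing over $j$ gives $CM\theta\sqrt{nd\ln(2/\theta)}\le(Cd/\mu)\ln(2/\theta)$.

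Now $2/\theta\le2+\mu^2M^2n/d$ and $\mu M\le\kappa A$. In terms of $w=\kappa^2\beta n/d$, Equation 5 becomes

$$w\le Ce^{2A}\ln\Big(2+\frac{wA^2}\beta\Big)\le Ce^{2A}\Big(\ln\Big(2+\frac{A^2}\beta\Big)+\sqrt w\Big).$$

Solving this quadratic inequality in $\sqrt w$ gives

$$|J_\kappa|\le Ce^{4A}\Delta(\beta)/\kappa^2\qquad(\kappa_0\le\kappa\le1/2).\tag{6}$$

**Summing the errors.** The examples in $J_{1/8}$ contribute at most $Ce^{4A}\Delta(\beta)$ to $\sum_ie_i$. By Equation 4, every other example has $e_i\le e^{-\beta T/2}$. If $\beta T\ge2\ell$, these others contribute at most $1\le2\Delta(\beta)$ in total, and we are done.

Otherwise take $\kappa=e^{-A}/(8\beta T)$, which lies in $[\kappa_0,1/4]$. The examples in $J_\kappa\setminus J_{1/8}$ contribute at most

$$Ce^{6A}\Delta(\beta)\,(\beta T)^2e^{-\beta T/2}\le Ce^{6A}\Delta(\beta).$$

Since $\bar Z\ge e^{-A}$, each example outside $J_\kappa$ has

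$$e_i\le\Big(\bar Z+\frac{e^{-A}}{2T}\Big)^T\le\bar Z^T\Big(1+\frac1{2T}\Big)^T\le2\bar Z^T.$$

This proves the following, where $\Delta(0)=\infty$.

**Lemma 1** *For every list $S$ of $N\le m+1$ examples,*

$$\sum_{i=1}^Ne_i\le2N(1-\beta(S))^T+Ce^{6A}\Delta(\beta(S)).$$

Now draw $S$ from $\mathcal D^{m+1}$. Each $\mathbb E\,e_i$ is the expected testing error after training on $m$ examples. Given $S$, the $T$ executions are independent, so $(1-\beta(S))^T=\mathbb E[\prod_tZ_t\mid S]$. Dividing by $m+1$ gives our main result.

**Theorem 1** *Let the weak hypotheses come from a class of pseudo-dimension at most $d$ with range $[-1,+1]$. For every $\mathcal D$, $T$ and $A$, Bagged InfoBoost trained on $m$ independent examples satisfies*

$$\mathbb E\,\mathrm{error}_{\mathcal D}(H)\le2\,\mathbb E\prod_{t=1}^TZ_t+\mathbb E\min\Big\{1,\frac{Ce^{6A}\Delta(\beta(S))}m\Big\}.$$

*The right-hand side refers to a run, with the same parameters, on a sample $S$ of $m+1$ independent examples.*

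### 3.2 Choosing $\alpha[-1]$ and $\alpha[+1]$

As in [2, 20], convexity of the exponential gives

$$Z\le\sum_{b=\pm1}p[b]\big(\cosh\alpha[b]-r[b]\sinh\alpha[b]\big),\tag{7}$$

with equality for binary hypotheses. Over $[-A,A]^2$, the right-hand side is minimized by clipping each $\operatorname{artanh}r[b]$ to $[-A,A]$. If neither coefficient is clipped, the minimum is $Z^*$.

To measure the cost of clipping, suppose that $\tanh A\le r\le1$. The case of negative $r$ is symmetric. Then

$$1-\cosh A+r\sinh A\ge(1-e^{-A})\big(1-\sqrt{1-r^2}\big).$$

Indeed, the left side is linear in $r$, the right side is convex, and the inequality holds at both endpoints. Thus $1-Z\ge(1-e^{-A})(1-Z^*)$ in every case.

Let $Z_t^*$ be Aslam's factor for $h_t$ under the distribution on which it was trained, with $Z_t^*=e^{-A}$ for an empty bag. Put $\tilde Z_t=Z_t^*$ if no coefficient of $h_t$ is clipped, and $\tilde Z_t=Z_t^*+e^{-A}(1-Z_t^*)$ otherwise. Since $\Delta$ is decreasing, Theorem 1 gives the counterpart of Aslam's theorem for testing error.

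**Theorem 2** *In the setting of Theorem 1, Bagged InfoBoost with clipped coefficients satisfies*

$$\mathbb E\,\mathrm{error}_{\mathcal D}(H)\le2\,\mathbb E\prod_{t=1}^T\tilde Z_t+\mathbb E\min\Big\{1,\frac{Ce^{6A}\Delta(\beta^*)}m\Big\},$$

*where $\beta^*=(1-e^{-A})\big(1-\mathbb E[Z_1^*\mid S]\big)$.*

### 3.3 Comparison to InfoBoost and AdaBoost

Suppose that the hypotheses are binary and that $Z^*\le1-\beta$ in every round. Counting the votes of length $T$, as in [9], converts Aslam's theorem into a testing error of $2(1-\beta)^T+O(dT\ln m/m)$. For $T$ of order $\ln m/\beta$, this is $O(d\ln^2m/(\beta m))$. Theorem 2 with $A=1$ gives $O(d\ln(2/\beta)/(\beta m))$, and the bound does not deteriorate as $T$ grows.

Under an edge guarantee $\gamma$, the worst-case testing error of AdaBoost is of order $d\ln(m\gamma^2/d)/(\gamma^2m)$ [13, 14]. Da Cunha, Larsen and Ritzert [5] construct a different single vote, whose bound also contains $\ln m$. Majorities of majorities attain $O(d/(\gamma^2m))$ [16, 17], and da Cunha, Larsen and Zou [6] refine this for individual classes using the $\gamma$-VC dimension. For the disjunctions of Section 2, the bound $d/(\gamma^2m)$ is of order $dk^2/m$, while ours is of order $dk\ln(2k)/m$.

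If votes of votes are allowed, the rate $d\ln(2/\beta)/(\beta m)$ can also be obtained by using short runs of InfoBoost as the weak learner in [17]. That route gives neither a single vote nor the product of normalizers as the leading term.

Our algorithm makes up to $TR$ calls to the weak learner, which is $O(T^2\ln^3m)$ for bounded $A$. InfoBoost makes only $T$. The two final hypotheses have the same form and the same cost of evaluation.

### 3.4 An Information-Theoretic Interpretation

The overfitting term can be read as a ratio of two amounts of information. Consider first its denominator. For a binary hypothesis, let $I_{\rm label}$ be $\ln2$ minus the conditional entropy, in nats, of the label given the prediction. When the labels are balanced, this is the mutual information which Aslam proposed to maximize.

The contributions of a prediction with correlation $r$ to $I_{\rm label}$ and to $1-Z^*$ are, respectively,

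$$\sum_{k\ge1}\frac{r^{2k}}{2k(2k-1)}\qquad\text{and}\qquad\sum_{k\ge1}\binom{2k}k\frac{r^{2k}}{4^k(2k-1)}.$$

The ratio of corresponding coefficients, $2k\binom{2k}k4^{-k}$, starts at one and increases with $k$. The ratio of the second series to the first therefore increases with $|r|$, from $1$ to $1/\ln2$. This gives the familiar comparison

$$I_{\rm label}\le1-Z^*\le I_{\rm label}/\ln2 .$$

Now consider the numerator. For a fixed list $S$, let $I_{\rm bag}(S)$ be the mutual information between $B$ and $(\phi(x_1),\dots,\phi(x_N))$. This is a version of the conditional mutual information of Steinke and Zakynthinou [22]. If $g$ were independent of $\sigma$, we would have

$$\mathbb E\exp\Big(2\mu\sum_{i\in J_\kappa}(\sigma_ig_i-\mu g_i^2)\Big)\le1.$$

The Donsker–Varadhan inequality $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^F$ therefore bounds the expectation in Equation 5 by $I_{\rm bag}(S)/(2\mu)$. It follows that $|J_\kappa|\le Ce^{2A}(1+I_{\rm bag}(S))/(\kappa^2\beta)$. The rest of Section 3.1 is unchanged.

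**Theorem 3** *With no assumption on the dimension of $\mathcal H$, Lemma 1 and Theorem 1 hold with $\Delta(\beta(S))$ replaced by $(1+I_{\rm bag}(S))/\beta(S)$.*

## 4 Sample Complexity

We now impose a weak learning assumption. We first obtain a bound which holds with high probability, and then show that it cannot be improved.

### 4.1 Upper Bound

Suppose that, almost surely, every normalizer computed in Step 2 is at most $1-\beta$. Let $m\ge3$, $n=\lfloor m/3\rfloor$ and $K=\lceil\log_2(2/\delta)\rceil$. Construct $K$ candidates independently. For each, choose $k$ uniformly from $\{n,\dots,2n-1\}$ and run Figure 1 on the first $k$ examples, with the parameters set for $m$. Return the candidate with the fewest errors on examples $2n+1,\dots,3n$.

We analyze this procedure by the forward and backward martingale argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1]. Selecting one candidate, where they aggregate, keeps the output a single vote.

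A variable $X\in[0,1]$ with mean $\nu$ satisfies $\mathbb Ee^X\le e^{2\nu}$ and $\mathbb Ee^{-X}\le e^{-\nu/2}$. So for an adapted sequence $X_k\in[0,1]$ with conditional means $\nu_k$, each of

$$\sum X_k\le2\sum\nu_k+L,\qquad\sum\nu_k\le2\sum X_k+2L\tag{8}$$

fails with probability at most $e^{-L}$. Take $L=\ln(2(K+3)/\delta)$, which is $O(\ln(2/\delta))$.

For $n<k\le2n$, let $X_k$ be the probability, given the data, that the algorithm trained on the first $k-1$ examples errs on the $k$th. Let $\mathcal F_k$ be generated by the multiset of the first $k$ examples and the sequence of later examples. Because bags are shuffled, $X_k$ is $\mathcal F_{k-1}$-measurable. Exchangeability and Lemma 1 give

$$\mathbb E[X_k\mid\mathcal F_k]\le\epsilon_0:=2(1-\beta)^T+Ce^{6A}\Delta(\beta)/n .$$

The first inequality in Equation 8, applied in decreasing order of $k$, gives $\sum X_k\le2n\epsilon_0+L$.

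Given the first $k-1$ examples, the mean of $X_k$ is the expected testing error of a run on those examples. Apply the second inequality in increasing order of $k$. It shows that, given the data, each candidate has expected error at most $\epsilon_1=4\epsilon_0+4L/n$. By Markov's inequality, some candidate has error at most $2\epsilon_1$, except with probability $2^{-K}\le\delta/2$.

Finally, apply Equation 8 to the validation examples, using the first inequality for the best candidate and the second for every candidate. The best candidate makes at most $4n\epsilon_1+L$ validation errors, so the selected one has testing error at most $8\epsilon_1+4L/n$. We have used Equation 8 a total of $K+3$ times, so the overall failure probability is at most $\delta$.

**Theorem 4** *Let $\mathcal H$ have pseudo-dimension at most $d$, and suppose that every normalizer is almost surely at most $1-\beta$. With probability at least $1-\delta$, the selected vote satisfies*

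$$\mathrm{error}_{\mathcal D}(H)\le C\Big((1-\beta)^T+\frac{e^{6A}\Delta(\beta)+\ln(2/\delta)}m\Big).$$

Two choices of $A$ are of particular interest. If $Z^*\le1-\beta$ always, then clipping at $A=1$ gives normalizers at most $1-\beta/2$. If instead the edge is always at least $\gamma\le1/2$, take $\alpha[-1]=\alpha[+1]=A=\operatorname{artanh}\gamma\le2\gamma$. Equation 7 then gives $Z\le\sqrt{1-\gamma^2}\le1-\gamma^2/2$, and $\Delta(\gamma^2/2)=O(d/\gamma^2)$.

**Corollary 1** *Let $\mathcal H$ have pseudo-dimension at most $d$, and let $\epsilon,\delta\in(0,1/2)$. Testing error at most $\epsilon$ is attained with probability at least $1-\delta$ in each of the following cases.*

1. *If the weak learner guarantees $Z^*\le1-\beta$, it is attained by a vote of InfoBoost's form with $O(\ln(1/\epsilon)/\beta)$ terms, using*
$$m=O\Big(\frac{d\ln(2/\beta)}{\beta\epsilon}+\frac{\ln(1/\delta)}\epsilon\Big)\ \text{examples.}$$
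2. *If the weak learner guarantees a known edge $\gamma\le1/2$, it is attained by an unweighted vote $\operatorname{sign}(\sum_th_t)$ with $O(\ln(1/\epsilon)/\gamma^2)$ terms, using*
$$m=O\Big(\frac d{\gamma^2\epsilon}+\frac{\ln(1/\delta)}\epsilon\Big)\ \text{examples.}$$

The second bound matches the lower bound of Larsen and Ritzert [17], which applies when $d$ is at least of order $\ln(1/\gamma)$.

### 4.2 Lower Bound

We now show that $\Delta$ has the right dependence on $d$, $\beta$ and $A$. We use sparse random sets, as in the lower bounds for $\epsilon$-nets [15] and for the VC dimension of unions [8].

Let $0<A\le1$ and $0<\beta\le A^2/96$. Assume that $d\ln(2+A^2/\beta)\ge C_0\ln(1/\beta)$ for a sufficiently large absolute constant $C_0$. Set

$$p=\frac{48\beta}{A^2}\le\frac12,\qquad L=d\ln\frac1p,\qquad n=\Big\lfloor\frac L{32pA^2}\Big\rfloor,\qquad K=\lfloor e^{L/8}\rfloor .$$

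We have $\frac17\ln(2+A^2/\beta)\le\ln(1/p)\le\ln(2+A^2/\beta)$. It follows that $L\ge(C_0/7)\ln(1/\beta)$, that $c\Delta(\beta)\le n\le\Delta(\beta)$, and that $2\le n\le e^{L/16}$.

Draw subsets $V_1,\dots,V_K$ of $\{1,\dots,n\}$ by including each point in each set independently with probability $p$. Let $h_j$ equal $+1$ on $V_j$ and $-1$ elsewhere, and let $\mathcal H=\{h_1,\dots,h_K\}$.

**The dimension is small.** A set of $d$ points has at least $2^{d-1}$ subsets of size at least $d/2$. If it is shattered, these subsets are contained in sets $V_j$ with distinct indices. The probability that some set of $d$ points is shattered is therefore at most

$$n^d\big(Kp^{d/2}\big)^{2^{d-1}}\le\exp\Big(\frac{dL}{16}-\frac{3L}8\,2^{d-1}\Big)<\frac12 .$$

**Most labelings are weakly learnable.** Fix $y\in\{-1,+1\}^n$ and put $q_i=p(1+Ay_i)$. Call $y$ *good* if some distribution over $V_1,\dots,V_K$ contains each point $i$ with a probability $\hat q_i$ satisfying $|\hat q_i-q_i|\le pA/2$.

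Let $w(V)$ be the likelihood ratio of independent inclusion with probabilities $q_i$ to independent inclusion with probability $p$. Then $\mathbb E\,w(V_j)=1$, and

$$\mathbb E\,w(V_j)^2=\Big(1+\frac{pA^2}{1-p}\Big)^n\le e^{L/16}.$$

Consider the averages

$$U=\frac1K\sum_jw(V_j),\qquad U_i=\frac1K\sum_jw(V_j)\big(\mathbf 1[i\in V_j]-q_i\big).$$

Their means are $1$ and $0$, and their variances are at most $e^{L/16}/K$. If $U\ge1/2$ and every $|U_i|\le pA/4$, then weights proportional to $w(V_j)$ show that $y$ is good. By Chebyshev's inequality and $pA\ge\beta$, this fails with probability at most

$$\frac{20\,n\,e^{L/16}}{K\beta^2}\le\frac{40Le^{-L/16}}{\beta^3}\le\frac1{100}.$$

By Markov's inequality, at least $19/20$ of all labelings are good with probability at least $4/5$. We may thus fix a class which has this property and has VC dimension less than $d$.

For a good $y$, put $a=A/12$ and $\phi_j(i)=a(\mathbf 1[i\in V_j]-p)$. This is the term for $h_j$ with $\alpha[+1]=a(1-p)$ and $\alpha[-1]=ap$. Draw $j$ from the distribution which witnesses that $y$ is good. For every $i$,

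$$\mathbb E[y_i\phi_j(i)]\ge apA/2,\qquad\mathbb E[\phi_j(i)^2]\le a^2(\hat q_i+p^2)\le3a^2p.$$

Since $e^{-v}\le1-v+v^2$ for $|v|\le1$,

$$\mathbb E\,e^{-y_i\phi_j(i)}\le1-\frac{apA}2+3a^2p=1-\beta .$$

Averaging over any distribution $D$ on the points shows that some $\phi_j$ has normalizer at most $1-\beta$. The weak learner which minimizes the normalizer over $\mathcal H$ and $[-A,A]^2$ therefore meets the guarantee for every good $y$. It is a fixed procedure, so it reveals nothing about $y$ beyond its input.

**Unseen points are hard.** We finish with the argument of Ehrenfeucht, Haussler, Kearns and Valiant [7]. Let $m\ge\Delta(\beta)$. Give each of the first $n-1$ points probability $1/(2m)$, and give the remaining probability to the last point.

Fix a learning algorithm, and let $X$ be the fraction of the first $n-1$ points which its output misclassifies. Each of these points is absent from the sample with probability at least $1/2$, so $\mathbb EX\ge1/4$ when $y$ is uniformly random. Labelings which are not good contribute at most $1/20$. Hence some good $y$ has $\mathbb EX\ge1/5$, and so $\Pr[X\ge1/10]\ge1/10$. On this event, the testing error is at least $(n-1)/(20m)$.

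**Theorem 5** *Let $0<A\le1$, $0<\beta\le A^2/96$ and $d\ln(2+A^2/\beta)\ge C_0\ln(1/\beta)$. There is a weak learner using a binary class of VC dimension at most $d$ with the following property. For every learning algorithm and every $m\ge\Delta(\beta)$, there is a distribution $\mathcal D$ such that:*

- *on every distribution over the support of $\mathcal D$, the weak learner attains $Z\le1-\beta$ with coefficients in $[-A,A]$;*
- *given $m$ examples, the algorithm has testing error at least $c\Delta(\beta)/m$ with probability at least $1/10$.*

The dependence on $\delta$ is also necessary. More than half of the labelings are good, so two good labelings differ only at the first point. Give that point probability $2\epsilon$ and the last point probability $1-2\epsilon$. For one of the two labelings, the error exceeds $\epsilon$ with probability at least $\frac12(1-2\epsilon)^m$. Thus $m=\Omega(\ln(1/\delta)/\epsilon)$ is required when $\epsilon,\delta\le1/4$.

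For binary hypotheses, $Z^*\le Z$. When $A=1$, the condition on $d$ in Theorem 5 holds as soon as $d\ge C_0$. Combining these observations with Corollary 1 gives the following.

**Corollary 2** *Let $d\ge C_0$, let $\beta\le1/96$, and let $\epsilon$ and $\delta$ be smaller than a suitable absolute constant. Over weak learners which use a class of pseudo-dimension at most $d$ and guarantee $Z^*\le1-\beta$, the worst-case sample complexity is*

$$\Theta\Big(\frac{d\ln(1/\beta)}{\beta\epsilon}+\frac{\ln(1/\delta)}\epsilon\Big),$$

*and it is attained by a single vote of InfoBoost's form.*

## 5 Conclusions

Aslam's criterion governs the number of examples needed for boosting, as well as the number of rounds. With bagging and bounded coefficients, the product bound extends to testing error, and its additive term has optimal order throughout the range of Theorem 5. The same analysis shows that optimal weak-to-strong learning needs only one level of voting.

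Our algorithm uses a separate boosting run for each term of its vote. We do not know whether a single vote can attain the optimal sample complexity with a number of weak learner calls nearly linear in its length.

## References

[1] Ishaq Aden-Ali, Yeshwanth Cherapanamjeri, Abhishek Shetty, and Nikita Zhivotovskiy. Optimal PAC bounds without uniform convergence. In *IEEE Symposium on Foundations of Computer Science*, 2023.

[2] Javed A. Aslam. Improving algorithms for boosting. In *Conference on Computational Learning Theory*, 2000.

[3] Leo Breiman. Bagging predictors. *Machine Learning*, 24(2):123–140, 1996.

[4] Nicolò Cesa-Bianchi, Yishay Mansour, and Gilles Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

[5] Arthur da Cunha, Kasper Green Larsen, and Martin Ritzert. Boosting, voting classifiers and randomized sample compression schemes. In *Algorithmic Learning Theory*, 2025.

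[6] Arthur da Cunha, Kasper Green Larsen, and Liang-Yu Zou. Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension. arXiv:2610.10383, 2026.

[7] Andrzej Ehrenfeucht, David Haussler, Michael Kearns, and Leslie Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3):247–261, 1989.

[8] David Eisenstat and Dana Angluin. The VC dimension of $k$-fold union. *Information Processing Letters*, 101(5):181–184, 2007.

[9] Yoav Freund and Robert Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

[10] Kohei Hatano and Manfred K. Warmuth. Boosting versus covering. In *Advances in Neural Information Processing Systems*, 2003.

[11] David Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2):217–232, 1995.

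[12] David Haussler, Nick Littlestone, and Manfred K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2):248–292, 1994.

[13] Mikael Møller Høgsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.

[14] Mikael Møller Høgsgaard, Kasper Green Larsen, and Martin Ritzert. AdaBoost is not an optimal weak to strong learner. In *International Conference on Machine Learning*, 2023.

[15] János Komlós, János Pach, and Gerhard Woeginger. Almost tight bounds for $\epsilon$-nets. *Discrete & Computational Geometry*, 7:163–173, 1992.

[16] Kasper Green Larsen. Bagging is an optimal PAC learner. In *Conference on Learning Theory*, 2023.

[17] Kasper Green Larsen and Martin Ritzert. Optimal weak to strong learning. In *Advances in Neural Information Processing Systems*, 2022.

[18] Tengyuan Liang, Alexander Rakhlin, and Karthik Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *Conference on Learning Theory*, 2015.

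[19] Robert Schapire, Yoav Freund, Peter Bartlett, and Wee Sun Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26(5):1651–1686, 1998.

[20] Robert Schapire and Yoram Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37(3):297–336, 1999.

[21] Jake A. Soloff, Rina Foygel Barber, and Rebecca Willett. Bagging provides assumption-free stability. *Journal of Machine Learning Research*, 25, 2024.

[22] Thomas Steinke and Lydia Zakynthinou. Reasoning about generalization via conditional mutual information. In *Conference on Learning Theory*, 2020.
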